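\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On the gradient mapping of a splitting scheme and the optimal rate of its minimization in norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

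\begin{abstract}
A splitting scheme combines gradient and proximal steps on several convex functions into one map $T$, and $I-T$ plays the role of the proximal gradient mapping. For every nonexpansive scheme with one state vector and one step per function, we determine how small this mapping can be made in $N$ evaluations of $T$. The optimal order is $N^{-(2-2\theta/\pi)}$, where the angle $\theta$ is computed from the coefficients of the scheme. It is attained by an accelerated method whose potential function uses no objective value, and quadratic problems show that no deterministic method does better.
\end{abstract}

\section{Introduction}
Many first-order methods treat the terms of a problem one at a time. Examples are the proximal gradient, Douglas--Rachford and Davis--Yin methods, incremental gradient methods, and cyclic projections. Each iterates a map $T$, and the quantity a user can monitor is the norm of $\cG=I-T$. Momentum, anchoring and Anderson extrapolation all try to reduce this norm by choosing better inputs for the same $T$. How much can any such device achieve?

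Two cases are well understood. For the proximal gradient method, Chen and Zhang \cite{CZ} adapted the potential functions of Diakonikolas and Wang \cite{DW} and obtained $\|\cG\|=O(N^{-3/2})$ at the best of $N$ iterates. The optimal order $N^{-2}$ is attained in \cite{LPR}, and with better constants in \cite{BA}. For an arbitrary nonexpansive map, the optimal order is $N^{-1}$ \cite{Lieder,PR}. The question behind \cite{CZ}, namely which other methods the potential function approach can reach, lies between these cases. The obstacle is that such potentials are built on an objective function, and a splitting scheme need not have one. The limit cycles of three or more projections, for instance, have no variational characterization \cite{BCC}.

In this paper, we answer the question for a whole class of schemes at once. We attach to each scheme a small matrix and an angle $\theta\in[0,\pi/2]$, and prove in Theorem \ref{th:main} that the optimal order is $N^{-\alpha}$ with $\alpha=2-2\theta/\pi$. There are no logarithmic factors, and the constants do not depend on the dimension or on the functions. The table lists some special cases.
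\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Scheme & Optimal exponent $\alpha$\\ \hline
Douglas--Rachford, any fixed step, one smooth term & $2$\\
Davis--Yin, at most one nonsmooth term & $2$\\
Either of these, two nonsmooth terms & $1$\\
Cycle of $m$ projections or proximal steps & $1+2/m$\\
Cycle of $m$ gradient steps of size $\omega/L$, $0<\omega<2$ &
$2-\frac2\pi\arctan\big(\frac{\omega}{2-\omega}\cot\frac\pi m\big)$\\ \hline
\end{tabular}
\end{center}

Three lines of work are closest to ours. The first concerns Douglas--Rachford splitting with a smooth term. Davis and Yin \cite{DY1} proved $\|\cG\|=o(1/N)$ for small steps. Nesterov-type acceleration was obtained in \cite{PSB} for a quadratic smooth term, and in \cite{DY2} under strong convexity by varying the step. We allow any smooth term and leave the step unchanged. The second concerns cyclic projections, whose residual is $o(N^{-1/2})$ for intersecting convex sets \cite{RZ} and $o(1/N)$ for subspaces \cite{BS}. The numerical ranges of products of linear projections are described in \cite{SNW}. Our rate is faster than these and than Halpern's, and the sets need not intersect. The third is the theory of semi-iterative methods, which links the acceleration of a \emph{linear} iteration to the shape of its spectrum \cite{ENV}. Our theorem shows that this spectral prediction stays correct for all convex instances of a scheme.

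Several tools are borrowed. We combine subgradient inequalities through multipliers of Zames--Falb type \cite{WB,ZF}, which were brought to optimization in \cite{LRP}. We pass from distances to residuals by recursive regularization \cite{AZ,LOZ}. The lower bound uses a variant of Szeg\H{o}'s Markov inequality at a corner \cite{Szego} and Nemirovsky's resisting oracle \cite{Nem}.

Section 2 defines the schemes and their angle. Section 3 proves two properties of the mapping $\cG$. Section 4 derives the optimal rate and its consequences, and Section 5 lists what remains open.

\section{Preliminaries and preliminary results}
We work in $\RR^d$ with the Euclidean inner product and write $d(x,Q)$ for the distance from $x$ to a set $Q$. An $m\times m$ matrix acts blockwise on $(\RR^d)^m$, and $\one\in\RR^m$ is the vector of ones. Thus $\one x=(x,\dots,x)$ and $\one^T\delta=\sum_i\delta_i$. The conjugate transpose of $c\in\CC^m$ is $c^*$.

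\subsection{Classes of functions}
Let $\Gamma_0$ be the class of proper closed convex functions. For $0<L<\infty$, let $\mathcal F_L$ be the class of convex functions with $L$-Lipschitz gradient, and put $\mathcal F_\infty=\Gamma_0$. The following fact, found in \cite[Chapters 12 and 18]{BC}, lets us treat all these classes alike.

\begin{fact}\label{fact}
Let $L<\infty$. Then $f\in\mathcal F_L$ if and only if $f=\min_y\{\tilde f(y)+\frac L2\|\cdot-y\|^2\}$ for some $\tilde f\in\Gamma_0$. In that case $s=\nabla f(\xi)$ if and only if $s\in\partial\tilde f(\xi-s/L)$.
\end{fact}
For $L=\infty$ we set $\tilde f=f$ and $1/L=0$.

\subsection{Splitting schemes}
\begin{definition}[Scheme and gradient mapping]\label{def:scheme}
A splitting scheme with $m\ge2$ stages consists of constants $L_i\in(0,\infty]$, weights $w_i>0$, and a lower triangular matrix $A=(a_{ij})$ with $a_{ii}\ge0$ and $a_{ii}+1/L_i>0$. Given $f_i\in\mathcal F_{L_i}$ and $x\in\RR^d$, it computes
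\begin{equation}\label{eq:scheme}
\xi_i=x-\sum_{j\le i}a_{ij}s_j,\qquad s_i\in\partial f_i(\xi_i),\qquad i=1,\dots,m.
\end{equation}
Its gradient mapping is $\cG(x)=\sum_iw_is_i$, and its iteration map is $T=I-\cG$.
\end{definition}
Stage $i$ is a gradient evaluation if $a_{ii}=0$ and a proximal step otherwise. Define
\[
C:=\big(A+\operatorname{diag}(1/L_i)\big)\operatorname{diag}(1/w_i).
\]
This matrix is lower triangular with positive diagonal. Put $g_i=w_i\tilde f_i$, $\delta_i=w_is_i$, $\eta_i=\xi_i-s_i/L_i$ and $g(\eta)=\sum_ig_i(\eta_i)$. By Fact \ref{fact}, the scheme takes the form
\begin{equation}\label{eq:normal}
\eta=\one x-C\delta,\qquad \delta\in\partial g(\eta),\qquad \cG(x)=\one^T\delta,
\end{equation}
in which each $g_i$ ranges over all of $\Gamma_0$. The solution $(\eta(x),\delta(x))$ exists and is unique, because $\eta_i=\prox_{C_{ii}g_i}(x-\sum_{j<i}C_{ij}\delta_j)$.

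\begin{assumption}[Splitting model]\label{ass}
We suppose that
\begin{enumerate}
\item[(A)] $f_i\in\mathcal F_{L_i}$ for every $i$;
\item[(B)] $C+C^T-\one\one^T$ is positive semidefinite;
\item[(C)] the set $X^*$ of zeros of $\cG$ is nonempty.
\end{enumerate}
\end{assumption}
Property (B) is the algebraic stability condition for Runge--Kutta methods \cite{BB}. If $\Delta$ denotes differences between two inputs, then \eqref{eq:normal} gives
\begin{equation}\label{eq:energy}
\|\Delta x\|^2-\|\Delta T\|^2=2\ip{\Delta\delta}{\Delta\eta}+\ip{\Delta\delta}{(C+C^T-\one\one^T)\Delta\delta}.
\end{equation}
Hence (B) makes $T$ nonexpansive, so that $\cG$ is monotone and $2$-Lipschitz. Conversely, every scheme that is nonexpansive for all admissible functions satisfies (B); see Remark \ref{rem:nec}.

\begin{definition}[Angle and exponent]
Let (B) hold. If $C+C^T$ is positive definite, set
\[
\theta:=\max\big\{|\arg(c^*Cc)|:\ c\in\CC^m,\ \|c\|=1,\ \one^Tc=0\big\}<\pi/2 .
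\]
Otherwise set $\theta:=\pi/2$. In both cases, $\alpha:=2-2\theta/\pi\in[1,2]$.
\end{definition}
Only vectors with zero sum enter this definition. The condition $\one^Tc=0$ is the one that $\delta$ satisfies at a fixed point.

\subsection{The potential function-based framework}
For a composite objective $\varphi$ with minimizer $x^*$ and minimum $\bar\varphi$, the accelerated method of \cite{CZ} uses three sequences. The point $y^k$ is a step from $x^k$, the point $v^k$ accumulates weighted gradient mappings, and $x^k$ is an average of $y^{k-1}$ and $v^k$. The potential
\[
\cC_k=\sum_{i\le k}a_i\|\cG(x^i)\|^2+B_k(\varphi(y^k)-\bar\varphi)
\]
is evidently nonnegative, and its increments are bounded by a multiple of $\|v^k-x^*\|^2-\|v^{k+1}-x^*\|^2$.

We keep the three sequences and the telescoping. We replace $y^{k-1}$ by an average of all earlier $y^j$, with weights whose decay is set by $\theta$. As $\varphi$ is no longer available, the main task becomes bounding the potential from below.

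\section{New properties of the gradient mapping}
We begin with four general lemmas, which are proved in the Appendix. We then establish the two properties of $\cG$ behind the upper and the lower bound.

\subsection{Basic lemmas}
The first lemma is the multiplier inequality of \cite{WB,ZF}, stated for subgradients.

\begin{lemma}\label{lem:mult}
Let $M\in\RR^{n\times n}$ have nonpositive off-diagonal entries and nonnegative row and column sums. If $g\in\Gamma_0$ and $\delta^k\in\partial g(\eta^k)$ for $k=0,\dots,n$, then
$\sum_{k,j=1}^nM_{kj}\ip{\delta^k-\delta^0}{\eta^j-\eta^0}\ge0$.
\end{lemma}

The second describes our averaging weights, which form a discrete Mittag-Leffler distribution \cite{PJ}.

\begin{lemma}\label{lem:p}
Let $0<\beta\le1$ and $\varepsilon>0$, and write
\begin{equation}\label{eq:p}
p(\zeta):=\frac{\varepsilon}{\varepsilon+(1-\zeta)^\beta}=\sum_{j\ge0}p_j\zeta^j,\qquad|\zeta|\le1 .
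\end{equation}
Then $p_j\ge0$, $\sum_jp_j=1$, $p_0\le\varepsilon$, and $\sum_jp_j\min\{j,n\}\le2n^{1-\beta}/\varepsilon$ for all $n\ge1$.
\end{lemma}

The third is the regularization argument of \cite{AZ,LOZ}, written for monotone maps.

\begin{lemma}\label{lem:reg}
Let $H$ be a monotone, $\Lambda$-Lipschitz map with a zero within distance $R$ of $x^0$, and let $1\le\alpha\le2$. Suppose that for all $\nu\in(0,1]$ and all points $b,v$ one can compute, at cost at most $n_0\nu^{-1/\alpha}$, a point $\bar x$ with $\|\bar x-z\|\le\frac14\|v-z\|$, where $z$ is the zero of $H+\nu(\cdot-b)$. Then at cost at most $N$, and without knowing $R$, one can compute a point $x$ with
\[
\|H(x)\|\le(3+\Lambda)(4n_0/N)^{\alpha}R .
\]
\end{lemma}

The fourth is a Markov inequality at a curved corner, in the spirit of \cite{Szego}.

\begin{lemma}\label{lem:markov}
Let $0\le\theta\le\pi/2$, $\alpha=2-2\theta/\pi$ and $\rho_0,b_0>0$. Let $\vartheta:[0,\rho_0]\to[0,\pi)$ be continuous with $|\vartheta(\rho)-\theta|\le b_0\rho^{1/3}$, and put
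\begin{equation}\label{eq:curve}
\Sigma:=\{\rho e^{\pm\ii\vartheta(\rho)}:0\le\rho\le\rho_0\}.
\end{equation}
There is a constant $K_\Sigma$ such that $|q'(0)|\le K_\Sigma\, n^\alpha\max_\Sigma|q|$ for all $n\ge1$ and all polynomials $q$ of degree at most $n$.
\end{lemma}

\subsection{Long-memory descent and the spectral corner}
Suppose first that $\theta<\pi/2$. Then $\|c\|_C:=(\re c^*Cc)^{1/2}$ is a norm on $\CC^m$, and (B) gives $\|c\|_C^2\ge\frac12|\one^Tc|^2$. There is a constant $K$, depending only on $C$, such that
\begin{equation}\label{eq:defect}
\re\big(e^{\ii\phi}c^*Cc\big)\ge-K\|c\|_C\,|\one^Tc|\qquad\text{for all }c\in\CC^m,\ |\phi|\le\pi/2-\theta .
\end{equation}
To see this, let $c_0$ be the orthogonal projection of $c$ onto $\one^\perp$. Then $\re(e^{\ii\phi}c_0^*Cc_0)\ge0$ by the definition of $\theta$, while $|c^*Cc-c_0^*Cc_0|\le2\|C\|\|c\||\one^Tc|/\sqrt m$. So $K=2\|C\|/\sqrt{m\lambda_{\min}}$ works, where $\lambda_{\min}$ is the least eigenvalue of $\frac12(C+C^T)$.

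We fix
\[
\kappa:=K^2+1,\qquad \varepsilon:=\frac1{10\kappa},\qquad \beta:=\alpha-1=1-\frac{2\theta}{\pi},
\]
and take the weights $p_j$ from \eqref{eq:p}, with $p_j=0$ for $j<0$. For $0<\nu\le1$ and $b\in\RR^d$, put $\cG_\nu:=\cG+\nu(\cdot-b)$. This map is continuous and $\nu$-strongly monotone, so it has a unique zero $z$. The first property replaces the descent lemma. It holds for arbitrary points and contains no function values.

\begin{theorem}[Long-memory descent]\label{th:descent}
Let (A) and (B) hold with $\theta<\pi/2$, and let $\tau\ge\kappa\max\{20n^{1-\beta},\nu n\}$. For any $x^1,\dots,x^n\in\RR^d$, put $r^k=\cG_\nu(x^k)$ and $y^k=x^k-\kappa r^k$. Then
\begin{equation}\label{eq:descent}
\sum_{k=1}^nk\Big\langle r^k,\ 4\tau(x^k-z)+\sum_{j=1}^{k-1}jp_{k-j}(x^k-y^j)\Big\rangle
\ge\frac1{10}\sum_{k=1}^nk^2\|r^k\|^2+\tau\nu\sum_{k=1}^nk\|x^k-z\|^2 .
\end{equation}
\end{theorem}

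\begin{proof}
Write $u^k=x^k-z$ and $e^k=\delta(x^k)-\delta(z)$. By \eqref{eq:normal},
\[
\eta(x^k)-\eta(z)=\one u^k-Ce^k,\qquad r^k=\one^Te^k+\nu u^k .
\]

\emph{Step 1: convexity.} Let $M^0_{kj}=kj(1_{k=j}-p_{k-j})$ and $M=M^0+\tau\operatorname{diag}(1,\dots,n)$. The off-diagonal entries of $M$ are nonpositive. Its row sums are nonnegative because $\sum_{j=1}^kjp_{k-j}\le k$. By Lemma \ref{lem:p} we have $\sum_ip_i\min\{i,n\}\le\tau$, so the $j$th column sum is
\[
j\Big(j+\tau-\sum_{i=0}^{n-j}p_i(j+i)\Big)\ge j\Big(\tau-\sum_{i=0}^{n}ip_i\Big)\ge0 .
\]
Lemma \ref{lem:mult} now gives $\sum M_{kj}\ip{e^k}{\one u^j-Ce^j}\ge0$. Therefore
\begin{equation}\label{eq:step1}
\sum_{k,j}M_{kj}\ip{r^k}{u^j}\ge\sum_{k,j}M^0_{kj}\big(\ip{e^k}{Ce^j}+\nu\ip{u^k}{u^j}\big),
\end{equation}
where we have dropped from the right side the nonnegative terms carrying $\tau$.

\emph{Step 2: an estimate at one frequency.} Fix $|\zeta|=1$ and write $p=p(\zeta)$ and $a=1-p$. The number $a\bar p=|p|^2(1-\zeta)^\beta/\varepsilon$ is zero or has argument at most $\beta\pi/2=\pi/2-\theta$ in absolute value. Since $a=|a|^2+a\bar p$ and $\bar p=|p|^2+a\bar p$, we get $\re a\ge|a|^2$ and $\re p\ge|p|^2$. In particular $|p|\le1$.

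Let $c\in\CC^m$ and $u\in\CC$, and put $h=\one^Tc$ and $r=h+\nu u$. By \eqref{eq:defect} and Young's inequality,
\begin{align*}
\re\big[a(c^*Cc+\nu|u|^2)\big]
&\ge|a|^2\|c\|_C^2-K|a||p|\|c\|_C|h|+\nu|a|^2|u|^2\\
&\ge|a|^2\big(\tfrac12\|c\|_C^2+\nu|u|^2\big)-\tfrac12K^2|p|^2|h|^2 .
\end{align*}
Here $\frac12\|c\|_C^2+\nu|u|^2\ge\frac14|h|^2+|\nu u|^2\ge\frac15|r|^2$. Also $|h|^2\le2|r|^2+2\nu^2|u|^2$ and $|a|^2\ge1-2\re p$. Using $|p|^2\le\re p\le1$, we arrive at
\begin{equation}\label{eq:step2}
\re\big[(1-p)(c^*Cc+\nu|u|^2)\big]\ge\big(\tfrac15-\kappa\re p\big)|r|^2-\kappa\nu^2|u|^2 .
\end{equation}

\emph{Step 3: integration.} Apply \eqref{eq:step2} to each of the $d$ coordinates of $\sum_kke^k\zeta^k$ and $\sum_kku^k\zeta^k$. Sum over the coordinates and average over the unit circle. The average of $p(\zeta)\bar\zeta^k\zeta^j$ is $p_{k-j}$, so the left side becomes the right side of \eqref{eq:step1}. Thus
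\[
\sum_{k,j}M_{kj}\ip{r^k}{u^j}\ge\frac15\sum_kk^2\|r^k\|^2-\kappa\sum_{k,j}kjp_{k-j}\ip{r^k}{r^j}-\kappa\nu^2\sum_kk^2\|u^k\|^2 .
\]
Move the terms with $j<k$ to the left, and use $\kappa p_0\le\frac1{10}$ and $\kappa\nu k\le\tau$. This gives
\[
\sum_kk\Big\langle r^k,\big((1-p_0)k+\tau\big)u^k-\sum_{j<k}jp_{k-j}(y^j-z)\Big\rangle
\ge\frac1{10}\sum_kk^2\|r^k\|^2-\tau\nu\sum_kk\|u^k\|^2 .
\]
Finally, $(1-p_0)k-\sum_{j<k}jp_{k-j}=\sum_ip_i\min\{i,k\}\le\tau$. Replacing the coefficient of $u^k$ by $4\tau+\sum_{j<k}jp_{k-j}$ therefore raises it by at least $2\tau$. Since $\ip{r^k}{u^k}\ge\nu\|u^k\|^2$, the left side grows by at least $2\tau\nu\sum_kk\|u^k\|^2$, and \eqref{eq:descent} follows.
\end{proof}

The second property shows that linear problems attain the angle $\theta$. We call an instance \emph{elementary} if it lives in $\CC^2\cong\RR^4$ and each $g_i$ is the indicator of a complex subspace $V_i$. The inclusion in \eqref{eq:normal} then says that $\eta_i\in V_i$ and $\delta_i\perp V_i$, so $\cG$ is complex linear.

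\begin{theorem}[Spectral corner]\label{th:corner}
Let a scheme satisfy (B) and have angle $\theta\in[0,\pi/2]$. There is a set $\Sigma$ as in Lemma \ref{lem:markov}, each point of which is an eigenvalue of $\cG$ for some elementary instance.
\end{theorem}

\begin{proof}
The map $\gamma\mapsto\big(\gamma_i\overline{(1-(C\gamma)_i)}\big)_i$ on $\CC^m$ is real analytic, and its derivative at $0$ is the identity. Hence for small $c\in\CC^m$ the equations
\[
\gamma_i\overline{(1-(C\gamma)_i)}=c_i\overline{(Cc)_i},\qquad i=1,\dots,m,
\]
have a solution that is real analytic in $c$ and satisfies $\gamma_i=c_i\overline{(Cc)_i}+O(\|c\|^4)$. Put
\begin{equation}\label{eq:inst}
x=(1,0),\qquad\delta_i=(\gamma_i,c_i),\qquad\eta_i=\big(1-(C\gamma)_i,\,-(Cc)_i\big),\qquad V_i=\CC\eta_i .
\end{equation}
The equations say that $\delta_i\perp V_i$, so \eqref{eq:normal} holds and $\cG(x)=(\one^T\gamma,\one^Tc)$. If $\one^Tc=0$, then $x$ is an eigenvector with eigenvalue $\overline{c^*Cc}+O(\|c\|^4)$.

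We now produce eigenvalues $\lambda(s)$ for small $s>0$. If $\theta<\pi/2$, take $c=sc'$, where $c'$ attains the maximum that defines $\theta$. Then $\lambda(s)=s^2\,\overline{c'^*Cc'}+O(s^4)$.

If $\theta=\pi/2$, take a real $c'\ne0$ with $(C+C^T)c'=0$. By (B), $\one^Tc'=0$. There are two cases.
\begin{itemize}
\item Suppose that $Cc'$ is not a multiple of $\one$. Choose a real $c''\perp\one$ with $\ip{c''}{Cc'}\ne0$, and take $c=s(c'+\ii sc'')$. Then $\lambda(s)=2\ii s^3\ip{c''}{Cc'}+O(s^4)$.
\item Otherwise, since $C$ is invertible, we may scale $c'$ so that $Cc'=\one$ and $C^Tc'=-\one$. In this case we take $V_i=\{(1,sc'_i)\}^\perp$. Solving \eqref{eq:normal} shows that $\cG$ has the matrix $E^TC_s^{-1}E$, where $E$ has columns $\one$ and $sc'$, and $(C_s)_{ij}=C_{ij}(1+s^2c'_ic'_j)$. Hence
\[
\cG=s\|c'\|^2\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(s^2).
\]
The matrix $\cG/s$ is analytic in $s$ and has simple eigenvalues at $s=0$. So there is an analytic eigenvalue $\lambda(s)=\ii s\|c'\|^2+O(s^2)$.
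\end{itemize}

In every case $\lambda(s)=s^l\chi(s)$, where $1\le l\le3$, $\chi$ is analytic, $\chi(0)\ne0$ and $|\arg\chi(0)|=\theta$. Thus $\rho=|\lambda(s)|$ is strictly increasing for small $s$, and $\vartheta:=|\arg\lambda(s)|=\theta+O(\rho^{1/3})$. Conjugating the subspaces conjugates the eigenvalue, because $C$ is real. The choice $V_i=\CC^2$ gives the eigenvalue $0$.
\end{proof}

\begin{remark}\label{rem:nec}
Use \eqref{eq:inst} with an arbitrary small real $c$, and compare the inputs $x$ and $0$ in \eqref{eq:energy}. The right side equals $c^T(C+C^T-\one\one^T)c+O(\|c\|^4)$. So if (B) fails, some instance is not nonexpansive.
\end{remark}

\section{Small norm of the gradient mapping}
An \emph{$N$-step method} is any deterministic procedure that receives $x^0$, evaluates $T$ at no more than $N$ adaptively chosen points, and returns a point $\hat x$. It may know the scheme and $N$, and its queries need not lie in the span of earlier answers.

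\begin{theorem}[Optimal rate]\label{th:main}
For every splitting scheme satisfying (B), there are constants $K_1,K_2>0$, depending only on $C$, such that the following hold for all $N\ge1$ with $\alpha=2-2\theta/\pi$.
\begin{enumerate}
\item[(i)] There is an $N$-step method that, in every dimension and on every instance satisfying Assumption \ref{ass}, achieves
\[
\|\cG(\hat x)\|\le K_1\,d(x^0,X^*)\,N^{-\alpha}.
\]
\item[(ii)] For every $N$-step method, every $R>0$ and every $d\ge5N+5$, there is an instance in $\RR^d$ with $d(x^0,X^*)\le R$ on which
\[
\|\cG(\hat x)\|\ge K_2\,R\,N^{-\alpha}.
\]
In this instance $f_i$ is the indicator of an affine subspace if $L_i=\infty$, and a convex quadratic otherwise.
\end{enumerate}
\end{theorem}

\subsection{Accelerated norm minimization}
Let $\theta<\pi/2$. Starting from a point $v^1$, we run the following iteration for $k=1,\dots,n$:
\begin{equation}\label{eq:AS}\tag{AS}
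\left\{\begin{aligned}
x^k&:=\frac{4\tau v^k+\sum_{j<k}jp_{k-j}\,y^j}{4\tau+\sum_{j<k}jp_{k-j}},\\
y^k&:=x^k-\kappa\,\cG_\nu(x^k),\\
v^{k+1}&:=v^k-\frac{k}{20\tau}\,\cG_\nu(x^k).
\end{aligned}\right.
\end{equation}
Each step evaluates $T$ once. The output is $\bar x:=\frac{2}{n(n+1)}\sum_kkx^k$.

\begin{lemma}\label{lem:inner}
If $n\ge25600\,\kappa\,\nu^{-1/\alpha}$ and $\tau=\nu n^2/1280$, then $\|\bar x-z\|\le\frac14\|v^1-z\|$.
\end{lemma}

\begin{proof}
With $r^k=\cG_\nu(x^k)$, define the potential
\[
\cC_k:=\sum_{i=1}^k\Big(4\tau i\ip{r^i}{v^i-z}-\frac{i^2}{10}\|r^i\|^2\Big),\qquad\cC_0:=0 .
\]
The update of $v^k$ gives
\[
\cC_k-\cC_{k-1}=40\tau^2\big(\|v^k-z\|^2-\|v^{k+1}-z\|^2\big),
\]
so $\cC_n\le40\tau^2\|v^1-z\|^2$.

Since $\nu n^\alpha\ge25600\kappa$ and $n\ge1280\kappa$, the number $\tau$ meets the condition of Theorem \ref{th:descent}. By the definition of $x^k$, the second argument of the inner product in \eqref{eq:descent} equals $4\tau(v^k-z)$. The theorem therefore gives $\cC_n\ge\tau\nu\sum_kk\|x^k-z\|^2$. By Jensen's inequality,
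\[
\|\bar x-z\|^2\le\frac{80\tau}{\nu n^2}\|v^1-z\|^2=\frac1{16}\|v^1-z\|^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
If $\theta<\pi/2$, Lemma \ref{lem:inner} allows us to apply Lemma \ref{lem:reg} with $H=\cG$, $\Lambda=2$ and $n_0=25601\kappa$. If $\theta=\pi/2$, then $\alpha=1$ and we use Halpern's iteration $x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}Tx^k$. For every nonexpansive $T$ with a fixed point, it satisfies $\|x^N-Tx^N\|\le2d(x^0,X^*)/(N+1)$ \cite{Lieder}.
\end{proof}

\begin{remark}
If $\theta=0$, the weights $p_j$ are geometric. The sums in \eqref{eq:AS} can then be updated recursively, and the method stores a fixed number of vectors. For any $\theta$, suppose that an error bound $\mu\,d(x,X^*)\le\|\cG(x)\|$ holds for all $x$, with $0<\mu\le1$. Restarting the method of part (i) then halves the distance to $X^*$ every $O(\mu^{-1/\alpha})$ steps.
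\end{remark}

\subsection{The matching lower bound}
\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
By translation, assume that $x^0=0$. Take $\Sigma$ from Theorem \ref{th:corner}. Let $\mathcal Q$ be the $N$-dimensional affine space of real polynomials $q$ of degree at most $N+1$ with $q(0)=0$ and $q'(0)=1$. By Lemma \ref{lem:markov},
\[
\max_\Sigma|q|\ge\epsilon_N:=K_\Sigma^{-1}(N+1)^{-\alpha}\qquad\text{for all }q\in\mathcal Q .
\]
The convex function $q\mapsto\max_\Sigma|q|^2$ is coercive on $\mathcal Q$, so it has a minimizer $q_*$. At $q_*$, zero is a convex combination of the gradients of the functions $q\mapsto|q(\lambda)|^2$ at points $\lambda$ where the maximum is attained. By Carath\'eodory's theorem, $N+1$ such points $\lambda_l$, with weights $\pi_l$, suffice. Then $q_*$ also minimizes $\sum_l\pi_l|q(\lambda_l)|^2$, so this sum is at least $\epsilon_N^2$ on all of $\mathcal Q$.

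Form the direct sum of elementary instances with eigenvalues $\lambda_l$ and unit eigenvectors $e_l$. It lives in $\mathcal E=\RR^{4N+4}$. Denote its subspaces by $V_i$ and its linear gradient mapping by $G$. The unit vector $e=\bigoplus_l\sqrt{\pi_l}\,e_l$ satisfies
\begin{equation}\label{eq:krylov}
\|q(G)e\|\ge\epsilon_N\qquad\text{for all }q\in\mathcal Q .
\end{equation}
For a linear isometry $U:\mathcal E\to\RR^d$, let $g_i$ be the indicator of $\{x:U^Tx-Re\in V_i\}$. This instance has $\cG(x)=UG(U^Tx-Re)$, which vanishes at the point $RUe$ of norm $R$. By Fact \ref{fact}, the corresponding $f_i$ have the stated form.

We choose $U$ while the method runs. Put $\mathcal K_0=\{0\}$, $\mathcal K_j=\operatorname{span}_\RR\{Ge,\dots,G^je\}$ for $1\le j\le N$, and $\mathcal K_{N+1}=\mathcal E$. Let $x^1,\dots,x^N$ be the queries and $x^{N+1}=\hat x$. When $x^j$ is produced, $U$ has been fixed on $\mathcal K_{j-1}$. We extend it to $\mathcal K_j$ by mapping $\mathcal K_j\ominus\mathcal K_{j-1}$ isometrically into the orthogonal complement of $U\mathcal K_{j-1}+\operatorname{span}\{x^1,\dots,x^j\}$. There is room for this because $d\ge\dim\mathcal E+N+1$.

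This extension and all later ones are orthogonal to $x^j$. Hence $U^Tx^j$ lies in $\mathcal K_{j-1}$ and is already determined. So is $\cG(x^j)$, because $G(U^Tx^j-Re)\in\mathcal K_j$. All answers are therefore consistent with the final $U$. At the end $U^T\hat x\in\mathcal K_N$, which means that $\cG(\hat x)=-RUq(G)e$ for some $q\in\mathcal Q$. By \eqref{eq:krylov}, the claim holds with $K_2=1/(4K_\Sigma)$.
\end{proof}

\subsection{The exponents of concrete schemes}
Call a scheme \emph{exact} if $\sum_iw_is_i=0$ forces $\xi_1=\dots=\xi_m$ in the linear equations of \eqref{eq:scheme}. At a fixed point of such a scheme, the common stage point minimizes $\sum_iw_if_i$.

\begin{corollary}[Exact schemes]
An exact scheme satisfying (B) has $\alpha=2$ if at most one $L_i$ is infinite, and $\alpha=1$ otherwise.
\end{corollary}
\begin{proof}
If $\one^Tc=0$, exactness makes $A\operatorname{diag}(1/w_i)c$ a multiple of $\one$. Hence $c^*Cc=\sum_i|c_i|^2/(w_iL_i)$, which is real. It is positive for all such $c\ne0$ precisely when at most one $L_i$ is infinite. By (B), every null vector of $C+C^T$ has zero sum. So $\theta=0$ in that case and $\theta=\pi/2$ otherwise.
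\end{proof}

The Douglas--Rachford and Davis--Yin \cite{DY2} schemes with step $t$ are exact. They have $w_i=t$ and, respectively,
\[
A=t\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad A=t\begin{pmatrix}1&0&0\\1&0&0\\2&1&1\end{pmatrix}.
\]
For real $c$ and $h=\one^Tc$, the form $c^TCc-\sum_ic_i^2/(tL_i)$ equals $h^2$ for the first and $h^2-c_2h$ for the second. So (B) holds for the first at every $t>0$, and for the second when $t\le2/L_2$. This proves the first three rows of the table. Fractional exponents can occur only for inexact schemes, such as the following.

\begin{corollary}[Cyclic schemes]\label{cor:cyc}
Let $m\ge2$, $0<\omega<2$ and $T=T_m\cdots T_1$. Let each $T_i$ be either a relaxed proximal step $I+\omega(\prox_{f_i}-I)$ with $f_i\in\Gamma_0$, or a gradient step $I-\frac\omega{L_i}\nabla f_i$ with $f_i\in\mathcal F_{L_i}$. Then
\[
\alpha=2-\frac2\pi\arctan\Big(\frac\omega{2-\omega}\cot\frac\pi m\Big).
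\]
In particular, $\alpha=1+2/m$ for a cycle of $m$ projections or proximal maps.
\end{corollary}
\begin{proof}
Here $C_{ii}=1/\omega$ and $C_{ij}=1$ for $j<i$, so $C+C^T-\one\one^T=(2/\omega-1)I$. The vectors $c=(\zeta^j)_{j=1}^m$ with $\zeta=e^{2\pi\ii l/m}$ and $1\le l<m$ form an orthogonal basis of $\one^\perp$. Summing a geometric series gives
\[
Cc=\Big(\frac1\omega-\frac12-\frac\ii2\cot\frac{\pi l}m\Big)c-\frac{\zeta}{\zeta-1}\one .
\]
The values of $c^*Cc$ on the unit sphere of $\one^\perp$ thus form the convex hull of the numbers in parentheses. Hence $\tan\theta=\frac\omega{2-\omega}\cot\frac\pi m$. The lower bound applies to projections because the hard instance uses indicators.
\end{proof}

\subsection{Two variations of the model}
The lower bound uses two features of the model: the stages have independent functions, and the method sees only $T$. We examine each in turn.

A classical way to prepare projections onto affine sets for acceleration is to sweep forward and then backward \cite{BE}. On general convex sets this lowers the optimal exponent. It also shows that linear instances need not be the worst ones when a function is used twice.

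\begin{proposition}[Symmetric sweeps]
Let $\ell\ge3$ and $T=P_1P_2\cdots P_{\ell-1}P_\ell P_{\ell-1}\cdots P_2$, where $P_i$ is the projection onto a nonempty closed convex set $S_i$, and suppose that $T$ has a fixed point. For affine sets, the order $N^{-2}$ is attainable. For general convex sets, the optimal exponent is $1+1/(\ell-1)$, which is smaller than the exponent $1+2/\ell$ of a one-way sweep.
\end{proposition}
\begin{proof}
For affine sets, $P_2\cdots P_\ell\cdots P_2$ is affine, and its linear part is symmetric with spectrum in $[0,1]$. It is therefore a unit gradient step on a function in $\mathcal F_1$, and Corollary \ref{cor:cyc} applies with two stages. For general sets, the same corollary with $m=2\ell-2$ gives the upper bound.

For the lower bound, run the given method in $\RR^d\times\RR$ from the origin, answering a query $(x,h)$ by $(T'x,0)$. This is an $N$-step method for a cycle $T'$ of $m$ projections in $\RR^d$. Theorem \ref{th:main}(ii) provides hard sets $Q_1,\dots,Q_m$, listed in the order of use, and a fixed point $x^*$. Intersect these sets with a ball containing all stage points of the sweeps that start at the queries, at the output and at $x^*$. These finitely many sweeps do not change. For a large number $D$, put $S_1=Q_m\times\{0\}$, $S_\ell=Q_{\ell-1}\times\{(2\ell-3)D\}$ and
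\[
S_{j+1}=\operatorname{conv}\Big(\big(Q_j\times\{(2j-1)D\}\big)\cup\big(Q_{m-j}\times\{2jD\}\big)\Big),\qquad1\le j\le\ell-2 .
\]

Suppose that $(x,h)$ lies at least $D/2$ below the bottom face of $S_{j+1}$, and let $x'$ be the projection of $x$ onto $Q_j$. Then $(x,h)$ projects to $(x',(2j-1)D)$, provided that $\ip{x-x'}{y-x'}\le D^2/2$ for all $y\in Q_{m-j}$. For large $D$ this holds along all of our sweeps, and so does the analogous statement for the top faces. These sweeps therefore visit the bottom faces on the way up and the top faces on the way down. Thus $T(x,h)=(T'x,0)$ at all queries, at the output and at $(x^*,0)$, and the lower bound for $T'$ carries over to $T$.
\end{proof}

On the other hand, a method that may call the stages separately recovers Nesterov's order whenever $\theta<\pi/2$. This applies to the limit cycles of any number of projections. The inner iteration below is that of \cite{AT} with a monotone operator as the second term; see also \cite{CLO}.

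\begin{proposition}[Separate access]
Let Assumption \ref{ass} hold with $\theta<\pi/2$. With $N+1$ calls to each of the maps $(x,\sigma)\mapsto\prox_{\sigma g_i}(x)$, one can find $\hat x$ with $\|\cG(\hat x)\|\le K_3\,d(x^0,X^*)N^{-2}$, where $K_3$ depends only on $C$.
\end{proposition}
\begin{proof}
Put $\sigma=\lambda_{\min}/2$, $C'=C-\sigma I$ and $\Phi=\min_\eta\{g(\eta)+\frac1{2\sigma}\|\cdot-\eta\|^2\}$. One gradient of $\Phi$ costs one call for each $g_i$. For $\xi\in(\RR^d)^m$, the linear system $\xi=\one x-C'\delta$, $\one^T\delta=0$ has a unique solution $(x,\delta)$, because $C'$ has a positive definite symmetric part. The map $J\xi:=-\delta$ is linear and monotone. Set $H=\nabla\Phi+J$.

The map $x\mapsto\one x-C'\delta(x)$ is Lipschitz, with a constant depending only on $C$, and sends $X^*$ to zeros of $H$. So one sweep from $x^0$ gives a starting point within $O(d(x^0,X^*))$ of a zero of $H$. Conversely, let $\xi$ be arbitrary with associated pair $(x,\delta)$. Then $\delta':=\nabla\Phi(\xi)=\delta+H(\xi)$ belongs to $\partial g(\one x-C\delta'+C'H(\xi))$. For $e=\delta'-\delta(x)$, monotonicity of $\partial g$ gives $\ip{e}{Ce}\le\ip{e}{C'H(\xi)}$. Hence $\cG(x)=\one^T(H(\xi)-e)$ has norm $O(\|H(\xi)\|)$. It remains to verify the hypothesis of Lemma \ref{lem:reg} for $H$ with exponent $2$.

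Let $J_\nu=J+\nu(\cdot-b)$, $t_k=\sigma k/2$ and $B_k=\sum_{j\le k}t_j$, so that $t_k^2\le\sigma B_k$. Starting from $\bar v^0=v^0$, set
\[
\xi^k=\frac{B_{k-1}\bar v^{k-1}+t_kv^{k-1}}{B_k},\quad
v^k=v^{k-1}-t_k\big(\nabla\Phi(\xi^k)+J_\nu v^k\big),\quad
\bar v^k=\frac{B_{k-1}\bar v^{k-1}+t_kv^k}{B_k}.
\]
The middle equation is a known $m\times m$ linear system. Let $z$ be the zero of $\nabla\Phi+J_\nu$. Moving a constant vector from $\nabla\Phi$ to $J_\nu$ does not change the iterates, so we may assume that $\nabla\Phi(z)=J_\nu z=0$ and $\Phi(z)=0$. Smoothness and convexity of $\Phi$, followed by strong monotonicity of $J_\nu$, give
\begin{align*}
B_k\Phi(\bar v^k)-B_{k-1}\Phi(\bar v^{k-1})
&\le t_k\ip{\nabla\Phi(\xi^k)}{v^k-z}+\tfrac12\|v^k-v^{k-1}\|^2\\
&\le\tfrac12\|v^{k-1}-z\|^2-\tfrac12\|v^k-z\|^2-\nu t_k\|v^k-z\|^2 .
\end{align*}
Summing and using Jensen's inequality, we get $\nu B_n\|\bar v^n-z\|^2\le\frac12\|v^0-z\|^2$. So $n=\lceil(32/(\sigma\nu))^{1/2}\rceil$ steps suffice.
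\end{proof}

\section{Concluding remarks}
Potential function-based acceleration extends from the proximal gradient method to every scheme with $\theta<\pi/2$, including schemes that minimize no objective. The angle $\theta$ determines the best possible order, and Halpern's order is optimal exactly when $C+C^T$ is singular.

Our constants are large and have not been optimized. For $0<\theta<\pi/2$, the method as written stores all points of the current inner run. The lower bound is proved for deterministic methods in dimension proportional to $N$. We leave open the classification of schemes with several state vectors, where a method can exploit the block structure, and of general schemes that use a function more than once.

\section*{Appendix: Proofs of the basic lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:mult}.}
After translating $g$ and subtracting an affine function, we may assume that $\eta^0=\delta^0=0$ and $g\ge g(0)=0$. Let $R_k\ge0$ be the $k$th row sum of $M$. The subgradient inequality gives
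\begin{align*}
\sum_jM_{kj}\ip{\delta^k}{\eta^j}&=R_k\ip{\delta^k}{\eta^k}+\sum_{j\ne k}|M_{kj}|\ip{\delta^k}{\eta^k-\eta^j}\\
&\ge R_kg(\eta^k)+\sum_{j\ne k}|M_{kj}|\big(g(\eta^k)-g(\eta^j)\big)=\sum_jM_{kj}g(\eta^j).
\end{align*}
Now sum over $k$, and use that $g$ and the column sums are nonnegative. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:p}.}
The series of $s(\zeta)=1-(1-\zeta)^\beta$ has nonnegative coefficients, with $s(0)=0$ and $s(1)=1$. The first three claims follow from $p=\frac\varepsilon{1+\varepsilon}\sum_{l\ge0}\big(\frac{s}{1+\varepsilon}\big)^l$. Next, $1-(1-1/n)^j\ge1-e^{-j/n}\ge\frac12\min\{j/n,1\}$. Therefore
\[
\sum_jp_j\min\{j,n\}\le2n\big(1-p(1-1/n)\big)\le2n^{1-\beta}/\varepsilon ,
\]
which is the last claim. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:reg}.}
If $N<4n_0$, return $x^0$. Otherwise let $S\ge0$ be the largest integer with $2^S\le(N/(4n_0))^\alpha$, and put $\nu_s=2^{s-S}$. Set $b^0=\bar x^{-1}=x^0$. For $s=0,\dots,S$, apply the given procedure to $H_s=H+\nu_s(\cdot-b^s)$ with $v=\bar x^{s-1}$. Call the result $\bar x^s$, and put $b^{s+1}=\frac12(b^s+\bar x^s)$. The total cost is at most $n_02^{S/\alpha}/(1-2^{-1/2})\le N$.

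Let $z^s$ be the zero of $H_s$. We have $H_{s+1}=H_s+\nu_s(\cdot-\bar x^s)$. Monotonicity of $H_s$ then gives $\ip{\bar x^s-z^{s+1}}{z^{s+1}-z^s}\ge0$, and hence $\|\bar x^s-z^{s+1}\|\le\|\bar x^s-z^s\|$. In the same way $\|x^0-z^0\|\le R$, so $\|H(z^0)\|\le\nu_0R$. By induction, $\|\bar x^s-z^s\|\le4^{-s-1}R$.

Evaluating $H_{s+1}$ at $z^s$ and at $z^{s+1}$ gives
\[
\big(H(z^s)-H(z^{s+1})\big)+\nu_{s+1}(z^s-z^{s+1})=\nu_s(z^s-\bar x^s).
\]
The two terms on the left have a nonnegative inner product, so $\|H(z^s)-H(z^{s+1})\|\le2^{-s-2}\nu_0R$. Thus $\|H(z^S)\|\le\frac32\nu_0R$ and $\|H(\bar x^S)\|\le(\frac32+\frac\Lambda4)\nu_0R$. The claim follows from $\nu_0<2(4n_0/N)^\alpha$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:markov}.}
Decreasing $\rho_0$ only strengthens the claim, so we may take it small. Put $\psi=\pi-\theta=\alpha\pi/2$ and
\[
W(\rho e^{\ii\phi})=\rho^{1/\alpha}\Big[\cos\frac\phi\alpha-8b_0\rho^{1/3}\cos\Big(\frac\phi\alpha+\frac\phi3\Big)\Big],\qquad|\phi|\le\pi .
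\]
This function is continuous on $\CC$ and harmonic off $(-\infty,0]$. We first show that it is positive on
\[
\Omega=\big\{\rho e^{\ii\phi}:\ 0<\rho\le\rho_0,\ |\phi|\le\min\{\pi,\psi+b_0\rho^{1/3}\}\big\}.
\]
At $|\phi|=\psi$ the second cosine equals $-\sin(\psi/3)\le-\frac12$. So it is at most $-\frac14$ when $||\phi|-\psi|\le\phi_0$, for some $\phi_0\in(0,1)$. Choose $\rho_0$ with $8b_0\rho_0^{1/3}<\sin(\phi_0/\alpha)$. For $|\phi|\le\psi-\phi_0$, the bracket is at least $\sin(\phi_0/\alpha)-8b_0\rho^{1/3}>0$. On the rest of $\Omega$, it is at least $-b_0\rho^{1/3}+2b_0\rho^{1/3}>0$. Let $W_0>0$ be the minimum of $W$ on the arc $\Omega\cap\{\rho=\rho_0\}$.

Normalize $q$ so that $\max_\Sigma|q|=1$. Choose nodes $\lambda_j\in\Sigma$ with $|\lambda_j|=j\rho_0/n$ for $0\le j\le n$. Then $|\lambda_i-\lambda_j|\ge|i-j|\rho_0/n$, and Lagrange interpolation gives
\[
|q(\lambda)|\le\sum_{j=0}^n\frac{(2n)^n}{j!\,(n-j)!}=\frac{(4n)^n}{n!}\le e^{3n}\qquad\text{for }|\lambda|\le\rho_0 .
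\]

The open disc of radius $\rho_0$, with $\Sigma$ removed, is the union of the open sets
\[
D_+=\{\rho e^{\ii\phi}:|\phi|<\vartheta(\rho)\},\qquad D_-=\{-\rho e^{\ii\phi}:|\phi|<\pi-\vartheta(\rho)\},\qquad0<\rho<\rho_0 .
\]
Since $\theta\le\psi$, both $D_+$ and $-D_-$ lie in $\Omega$. The function $\log|q(\lambda)|-3nW(\pm\lambda)/W_0$ is subharmonic on $D_\pm$. It is nonpositive on the boundary of $D_\pm$, which lies in $\Sigma\cup\{|\lambda|=\rho_0\}$. By the maximum principle, $\log|q(\lambda)|\le K'n|\lambda|^{1/\alpha}$ on the whole closed disc, with $K'=6/W_0$. Cauchy's estimate on the circle $|\lambda|=\rho_0n^{-\alpha}$ now gives $|q'(0)|\le\rho_0^{-1}\exp(K'\rho_0^{1/\alpha})\,n^\alpha$. \qed

\end{document}
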